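# A short proof of pose consensus for dual quaternion protocols on directed graphs, with application to formation control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the pose-consensus theorem of Savino, Pimenta, Shah, and Adorno. The theorem concerns kinematic rigid bodies on a fixed weighted directed graph. It states that their dual quaternion protocol achieves consensus, from every initial state at which the logarithm is defined, if and only if the graph has a directed spanning tree. The proof consists of two lemmas, one based on the chain rule and the other on a geometric series. It uses no rank computation, pseudoinverse, error coordinates, or eigenvalues, and it quotes no result from consensus theory. It also shows that the closed loop never leaves the domain of the logarithm and that, when a spanning tree exists, the poses converge exponentially to a common limit. The corresponding formation control laws are covered by a change of variables.

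*Keywords:* pose consensus, dual quaternion algebra, directed graphs, formation control

## 1. Introduction

Teams of robots that carry a load or move in formation must agree on a position and an orientation, although each robot hears from only a few others. Control laws that produce such an agreement are called consensus protocols, and the basic question about them is which communication graphs allow them to succeed.

For the linear protocol in a Euclidean space, the answer is that the graph must contain a directed spanning tree. Ren and Beard [1] prove this by combining stochastic matrices with an eigenvalue analysis. Moreau [2] proves convergence, also for time-varying networks, by estimating the gap between the largest and smallest states. Chebotarev and Agaev [3] obtain the criterion from the eigenprojection of the Laplacian and its expression by spanning forests. Veerman and Kummel [4] describe the limit through the two kernels of the Laplacian and the Jordan form.

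Rigid bodies bring a further difficulty, since poses do not form a vector space. Thunberg et al. [5] treat directed and switching graphs in local coordinates on SE(3), using invariant balls to keep the rotations inside the chart. Cui et al. [6] study a dual quaternion formation law with the help of the spectral criterion for spanning trees. Lin et al. [7] achieve global pose synchronization on undirected trees by hybrid feedback. The control laws in these works differ from the one considered here.

The closest work is that of Savino et al. [8], who designed a protocol under which the logarithms of the agents' unit dual quaternions obey the linear protocol. Their main result [8, Theorem 8] is that the spanning-tree condition is necessary and sufficient for consensus. Its proof, the only one we know for this protocol, rests on eleven auxiliary statements. Most of them serve to compute an $8\times6$ matrix and to show that it can be cancelled on the left. The convergence itself is reduced to an eigenvalue criterion that is quoted from elsewhere.

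### 1.1. Contributions and Organization

The protocol, the theorem, and the idea of passing to logarithms are due to [8]. What this paper contributes is a simpler proof:

1. The rank analysis is replaced by differentiating the identity $\log\circ\exp=\mathrm{id}$.
2. Both directions of the graph criterion are read from the row sums of $e^{-tL}$, where $L$ is the Laplacian. Sufficiency is a geometric series. Necessity holds because a matrix whose rows sum to one cannot tend to zero.
3. The same row sums settle two points left implicit in [8]: the logarithms remain defined for all time, and the poses have a limit when a spanning tree exists.

The tools are classical. The use of a positive column of a stochastic matrix goes back to Markov (see [9]), and subtracting the common part of the rows is Doeblin's method (see [10, Chapter 2]). The sign pattern of $e^{-tL}$ appears, for instance, in [4]. The integral formula for the logarithm is standard [11, Theorem 11.1]. We prove what we need of each.

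Section 2 fixes the notation, and Section 3 treats the derivative of the logarithm. Section 4 proves the theorem, and Section 5 applies it to formations. Section 6 gives an example and compares the two proofs, and Section 7 concludes.

## 2. Mathematical Preliminaries

We collect here the definitions needed to state the protocol. The conventions are those of [8].

### 2.1. Directed graphs

Let $\mathcal G$ be a fixed directed graph on the agents $1,\dots,n$, without loops. Its weights satisfy $a_{ij}>0$ if there is an edge from $j$ to $i$, and $a_{ij}=0$ otherwise. The Laplacian $L$ is defined by

$$
(Ly)_i=\sum_{j=1}^n a_{ij}(y_i-y_j),
$$

so $L\mathbf 1=0$, where $\mathbf 1$ is the vector of ones.

We say that $k$ *reaches* $i$ if there is a directed path, possibly of length zero, from $k$ to $i$. The graph has a *directed spanning tree* exactly when some vertex reaches all vertices. A matrix is *stochastic* if its entries are nonnegative and each row sums to one.

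### 2.2. Unit dual quaternions and their logarithms

Let $\mathbb H$ be the quaternions, with imaginary units $\hat\imath,\hat\jmath,\hat k$, conjugation $h\mapsto h^*$, and imaginary part $\operatorname{Im}$. A dual quaternion is $h+\varepsilon h'$, where $h,h'\in\mathbb H$, the unit $\varepsilon$ commutes with $\mathbb H$, and $\varepsilon^2=0$. Conjugation and $\operatorname{Im}$ act on both parts, and an element is *pure* if it equals its imaginary part.

We identify quaternions and dual quaternions with their coefficient vectors in $\mathbb R^4$ and $\mathbb R^8$, and the pure ones with vectors in $\mathbb R^3$ and $\mathbb R^6$. The operators $\operatorname{vec}$ of [8] are therefore omitted. The matrices of left and right multiplication by $h\in\mathbb H$ are $H^+(h)$ and $H^-(h)$.

A pose is represented by a unit dual quaternion

$$
\underline x=\left(1+\tfrac12\varepsilon p\right)r,
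\qquad r=\cos\tfrac\phi2+\boldsymbol n\sin\tfrac\phi2,
$$

where the pure quaternion $p$ is the position and the pure unit quaternion $\boldsymbol n$ is the rotation axis. It satisfies $\underline x\,\underline x^*=\underline x^*\underline x=1$. For $\phi\in[0,2\pi)$, and for pure $g,g'$, one sets

$$
\log\underline x=\tfrac12(\phi\boldsymbol n+\varepsilon p),
\qquad
\exp(g+\varepsilon g')=(1+\varepsilon g')e^g. \tag{1}
$$

Here $e^g=\sum_m g^m/m!$, so $\exp$ is smooth and $e^{\phi\boldsymbol n/2}=r$. The maps (1) are mutually inverse bijections between

$$
\mathcal S_0=\{\underline x: r\ne-1\}
\qquad\text{and}\qquad
\Omega=\{g+\varepsilon g':\|g\|<\pi\}\subset\mathbb R^6 .
$$

The set $\Omega$ is open and convex.

The range $\phi\in[0,2\pi)$ is also the one assumed in [8, Theorem 2 and Proposition 18]. At $r=-1$ the axis is arbitrary and the logarithm is undefined. No physical pose is excluded, because $\underline x$ and $-\underline x$ represent the same pose.

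Finally, for $\underline x\in\mathcal S_0$, the protocol uses the matrix

$$
Q_8(\underline x)=
\begin{bmatrix}
Q(r)&0_{4\times3}\\[2pt]
\tfrac12H^+(p)Q(r)&H^-(r)Q_p
\end{bmatrix},
\qquad
Q_p=\begin{bmatrix}0_{1\times3}\\ I_3\end{bmatrix}, \tag{2}
$$

where $Q(r)$ is the $4\times3$ Jacobian of $g\mapsto e^g$ at $g=\phi\boldsymbol n/2$. The entries of $Q(r)$ play no role in the proof. They are listed in Appendix A for comparison with [8].

## 3. The differential of the logarithmic mapping

The first lemma converts the motion of a pose into the motion of its logarithm, and back.

**Lemma 1.** *Let $\underline x(t)$ be a curve in $\mathcal S_0$, let $\underline y=\log\underline x$, and let $\underline v(t)\in\mathbb R^6$. Then $\underline x$ is differentiable with $\dot{\underline x}=Q_8(\underline x)\underline v$ if and only if $\underline y$ is differentiable with $\dot{\underline y}=\underline v$.*

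*Proof.* By the product rule in (1), the derivative of $\exp$ at $\underline y$ in the direction $v+\varepsilon v'$ is $(1+\frac12\varepsilon p)\,(Q(r)v)+\varepsilon v'r$. Comparing with (2) gives $D\exp(\underline y)=Q_8(\underline x)$, and the "if" part is the chain rule.

For the converse, define on the open subset of $\mathbb R^8$ where $h\notin(-\infty,0]$ the map

$$
\Lambda(h+\varepsilon h')=\operatorname{Im}\left(\int_0^1(h-1)\bigl(1+s(h-1)\bigr)^{-1}ds+\varepsilon h'h^*\right).
$$

It is smooth because the segment from $1$ to $h$ avoids $0$.

On $\mathcal S_0$ it equals $\log$. Indeed, there $h'h^*=p/2$, and $h=r$ lies in $\mathbb R+\mathbb R\boldsymbol n\cong\mathbb C$, where the integral is the principal logarithm $\int_1^r dz/z=\phi\boldsymbol n/2$.

Differentiating $\Lambda\circ\exp=\mathrm{id}$ on $\Omega$ gives $D\Lambda(\underline x)Q_8(\underline x)=I_6$. Hence $\dot{\underline x}=Q_8(\underline x)\underline v$ implies $\dot{\underline y}=D\Lambda(\underline x)\dot{\underline x}=\underline v$. ∎

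## 4. Consensus Protocols

We first study the linear equation that the logarithms will satisfy, and then return to the poses.

### 4.1. Linear Consensus

The unique solution of $\dot y=-Ly$ is $y(t)=P(t)y(0)$, where $P(t)=e^{-tL}$. The second lemma contains everything we need about the graph.

**Lemma 2.** *The matrix $P(t)$ is stochastic for all $t\ge0$. Moreover:*

*(a) If $\mathcal G$ has a directed spanning tree, then all rows of $P(t)$ converge exponentially to the same probability vector $\mu^T$.*

*(b) If $P_{ik}(t)-P_{jk}(t)\to0$ for all $i,j,k$, then $\mathcal G$ has a directed spanning tree.*

*Proof.* Take $c$ so large that $B=cI-L$ is entrywise nonnegative. The off-diagonal entries of $B$ are the $a_{ij}$, and

$$
P(t)=e^{-ct}\sum_{m\ge0}\frac{t^m}{m!}B^m .
$$

Thus $P(t)\ge0$, and for $t>0$ we have $P_{ik}(t)>0$ exactly when $k$ reaches $i$. Also $P(t)\mathbf 1=\mathbf 1$, since $L\mathbf 1=0$.

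(a) Let $w_k=\min_iP_{ik}(1)$, which is positive when $k$ is the root of the tree. Then $R=P(1)-\mathbf 1w^T$ is nonnegative, and each of its rows sums to $\rho=1-\sum_kw_k<1$. For $t\geq1$,

$$
P(t)=P(t-1)P(1)=\mathbf 1w^T+P(t-1)R .
$$

Applying this $m=\lfloor t\rfloor$ times gives

$$
P(t)=\mathbf 1w^T\left(I+R+\dots+R^{m-1}\right)+P(t-m)R^m. \tag{3}
$$

Both $R^m$ and $P(t-m)R^m$ are nonnegative with row sums $\rho^m$. Hence $P(t)$ converges exponentially to $\mathbf 1\mu^T$, where $\mu^T=w^T\sum_{l\ge0}R^l$. As a limit of probability vectors, $\mu$ is a probability vector.

(b) If no vertex reaches all vertices, then every column of $P(t)$ has an entry that vanishes for all $t$. The hypothesis then gives $P(t)\to0$, which contradicts $P(t)\mathbf 1=\mathbf 1$. ∎

### 4.2. Pose Consensus

Each agent now has a pose $\underline x_i\in\mathcal S_0$ and communicates the output $\underline y_i=\log\underline x_i$.

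**Definition 3.** The system achieves *output consensus* if $\underline y_i(t)-\underline y_j(t)\to0$ for all $i,j$ and all initial poses in $\mathcal S_0$. It achieves *pose consensus* if the same holds for $\underline x_i(t)-\underline x_j(t)$.

The following statement contains [8, Theorem 8].

**Theorem 4.** *Consider $n$ agents on a fixed weighted directed graph $\mathcal G$, with kinematics $\dot{\underline x}_i=\underline u_i$ and protocol*

$$
\underline u_i=f_i(\underline x_1,\dots,\underline x_n)\triangleq-Q_8(\underline x_i)\sum_{j=1}^na_{ij}\left(\underline y_i-\underline y_j\right). \tag{4}
$$

*For any initial poses in $\mathcal S_0$, the closed loop has a unique solution. It stays in $\mathcal S_0$ for all $t\ge0$ and is given by*

$$
\underline x_i(t)=\exp\underline y_i(t),
\qquad
\underline y_i(t)=\sum_{k=1}^nP_{ik}(t)\,\underline y_k(0). \tag{5}
$$

*The following are equivalent:*

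*(i) $\mathcal G$ has a directed spanning tree;*

*(ii) the system achieves output consensus;*

*(iii) the system achieves pose consensus.*

*When they hold, all poses converge exponentially to $\exp\bigl(\sum_k\mu_k\underline y_k(0)\bigr)$, with $\mu$ as in Lemma 2.*

*Proof.* By Lemma 1, curves in $\mathcal S_0$ solve the closed loop exactly when their logarithms solve $\dot{\underline y}=-L\underline y$. So (5) is the only possible solution. Since $P(t)$ is stochastic and $\Omega$ is convex, the sums in (5) stay in $\Omega$. They are therefore the logarithms of their exponentials, and (5) is a solution for all $t\ge0$.

Assume (i). By Lemma 2(a), every $\underline y_i(t)$ converges exponentially to $\sum_k\mu_k\underline y_k(0)$. Since $\exp$ is smooth, every pose converges exponentially to the stated limit. This gives (ii) and (iii).

Conversely, fix $k$. Start agent $k$ at the translation $1+\varepsilon\hat\imath$ and all other agents at $1$. Then (5) reads

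$$
\underline y_i(t)=\varepsilon\hat\imath P_{ik}(t),
\qquad
\underline x_i(t)=1+\varepsilon\hat\imath P_{ik}(t).
$$

Either (ii) or (iii) thus gives $P_{ik}(t)-P_{jk}(t)\to0$ for all $i,j,k$, and Lemma 2(b) gives (i). ∎

The same conclusion holds when the input is a twist.

**Corollary 5.** *Theorem 4 holds for the kinematics $\dot{\underline x}_i=\frac12\underline\xi_i\underline x_i$ with input $\underline\xi_i=2\underline u_i\underline x_i^*$, where $\underline u_i$ is given by (4).*

*Proof.* Since $\underline x_i^*\underline x_i=1$, the closed loop is again $\dot{\underline x}_i=\underline u_i$. ∎

## 5. Application to Formation Control

Formation control reduces to consensus by a change of variables used in [5, 8]. Let the unit dual quaternion $\underline\delta_i(t)$ be the desired pose of agent $i$ relative to the center of the formation. The agent's estimate of that center is $\underline x_{c,i}=\underline x_i\underline\delta_i^*$. The system *achieves formation* if these estimates achieve pose consensus.

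**Corollary 6.** *Let each $\underline\delta_i$ be continuously differentiable, let the initial estimates lie in $\mathcal S_0$, and let*

$$
\underline u_i=f_i(\underline x_{c,1},\dots,\underline x_{c,n})\,\underline\delta_i-\underline x_i\dot{\underline\delta}_i^*\underline\delta_i. \tag{6}
$$

*Under $\dot{\underline x}_i=\underline u_i$, or under the twist input $\underline\xi_i=2\underline u_i\underline x_i^*$, the system achieves formation if and only if $\mathcal G$ has a directed spanning tree.*

*Proof.* We have $\dot{\underline x}_{c,i}=\dot{\underline x}_i\underline\delta_i^*+\underline x_i\dot{\underline\delta}_i^*$ and $\underline\delta_i^*=\underline\delta_i^{-1}$. Hence $\dot{\underline x}_i=\underline u_i$ is equivalent to $\dot{\underline x}_{c,i}=f_i(\underline x_{c,1},\dots,\underline x_{c,n})$, and Theorem 4 applies. ∎

This covers the constant and time-varying formations of [8, Theorem 10 and Corollaries 11 and 13].

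### 5.1. Mobile Manipulators

Suppose now that $\underline x_i$ is the end-effector pose of a robot with configuration $q_i$, so that $\dot{\underline x}_i=J_i(q_i)\dot q_i$. The controller of [8] is $\dot q_i=J_i^\dagger\underline u_i$, where $J_i^\dagger$ is the Moore–Penrose inverse and $\underline u_i$ is given by (6).

**Corollary 7.** *Under the assumptions of Corollary 6, let $\mathcal G$ have a directed spanning tree. Along any trajectory defined for all $t\ge0$ on which $\underline u_i\in\operatorname{range}J_i$ for every $i$, the estimates $\underline x_{c,i}$ converge to a common pose.*

*Proof.* The matrix $J_iJ_i^\dagger$ is the orthogonal projection onto $\operatorname{range}J_i$, so $\dot{\underline x}_i=\underline u_i$. As in Corollary 6, the estimates then obey the closed loop of Theorem 4. ∎

**Remark 8.** Corollary 7 is the sufficiency part of [8, Theorem 14]. That statement also lists the range condition as necessary. Here it is only a hypothesis, and we claim no converse for manipulators.

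## 6. Example and Discussion

### 6.1. A network of five agents

Take the five-agent network simulated in [8], with edges $1\leftrightarrow4$, $1\to2$, $2\to3$, $3\to5$, and $4\to5$, and give the edges unit weights. Vertex $1$ reaches all vertices, and $\underline y_1+\underline y_4$ is constant. By Theorem 4, every pose tends to

$$
\exp\left(\tfrac12\log\underline x_1(0)+\tfrac12\log\underline x_4(0)\right).
$$

If both edges between $1$ and $4$ are removed, then $P_{11}(t)=1$ and $P_{41}(t)=0$ for all $t$. Translating agent $1$ away from a common initial pose then prevents consensus.

### 6.2. Discussion

The table shows what replaces each step of the original proof. The numbers in the middle column refer to [8].

| Step | Proof in [8] | Present proof |
|---|---|---|
| Cancelling $Q_8$ | Entries of $Q(r)$, a Gram determinant, a block inverse, a rank inequality, and a pseudoinverse (Lemma 1, Theorems 2 and 4, Fact 16, Propositions 17–21) | Chain rule for $\Lambda\circ\exp=\mathrm{id}$ |
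| Sufficiency | Error coordinates and a quoted eigenvalue criterion (Theorem 6) | Identity (3) |
| Necessity | The same quoted criterion | $P(t)\to0$ contradicts $P(t)\mathbf 1=\mathbf 1$ |
| From outputs to poses | Lemma 7, which presumes that the outputs have limits | The limit is supplied by (3) |
| Remaining in $\mathcal S_0$ | Not addressed | Convexity of $\Omega$ |

Beyond the definitions, the proof of Theorem 4 uses only calculus and the solution of a linear differential equation by the matrix exponential.

## 7. Conclusion

This paper proved the pose-consensus theorem of [8] from two short lemmas, for every fixed weighted directed graph and on the whole domain of the protocol. The chain rule shows that the logarithms of the poses evolve by the stochastic matrix $e^{-tL}$. The row sums and sign pattern of that matrix then give global existence, exponential convergence when there is a spanning tree, and the necessity of such a tree.

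The protocol itself is unchanged, so its limitations remain. The analysis is kinematic, and the motion depends on which of $\pm\underline x_i(0)$ represents each initial pose. In particular, the unwinding noted in [8] can still occur.

## Appendix A. Entries of $Q(r)$

This appendix is not used in the proofs. Write $g=\theta\boldsymbol n$ with $\theta=\phi/2\in(0,\pi)$, and regard $\boldsymbol n$ as a column vector. Then $d\theta=\boldsymbol n^Tdg$ and $d\boldsymbol n=\theta^{-1}(I_3-\boldsymbol n\boldsymbol n^T)\,dg$. Differentiating $e^g=\cos\theta+\boldsymbol n\sin\theta$ gives

$$
Q(r)=\begin{bmatrix}-\sin\theta\;\boldsymbol n^T\\[2pt] \Theta I_3+(\cos\theta-\Theta)\,\boldsymbol n\boldsymbol n^T\end{bmatrix},
\qquad \Theta=\frac{\sin\theta}{\theta}.
$$

At $g=0$, the expansion $e^g=1+g+O(\|g\|^2)$ gives $Q(1)=Q_p$. This is the formula of Kim et al. [12], in the form given in [8, Theorem 2].
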